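# Solving the knapsack problem with perturbed profits in almost linear expected time

Claude

*Autonomous unpublished manuscript*

**Abstract** The knapsack problem is NP-hard, but typical instances are solved quickly. Smoothed analysis explains this in part. If an adversary chooses the weights and the $n$ profits are drawn independently from $[0,1]$ with densities at most $\phi$, then enumerating the Pareto-optimal solutions takes expected time $O(n^3\phi)$. We show that the problem itself is much easier. For every $\varepsilon>0$ we give a deterministic exact algorithm that performs $O((n\phi)^{1+\varepsilon}\log\log W)$ arithmetic operations in expectation, for arbitrary integer weights and capacity $W$. Under the strong exponential time hypothesis for randomized algorithms, no word RAM algorithm achieves expected time $O((n\phi)^{1-\varepsilon})$ when $\phi$ is any fixed positive power of $n$.

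## 1 Introduction

In the knapsack problem we are given $n$ items with weights and profits, and we look for a most profitable subset whose weight does not exceed a capacity $W$. The problem is a standard example of the distance between worst-case complexity and experience. It is NP-hard, and yet good solvers show almost linear running times on random inputs [5].

Smoothed analysis, due to Spielman and Teng [18], addresses such discrepancies by letting an adversary choose an instance that is then perturbed at random. In the usual model for the knapsack problem, the adversary fixes the weights and the capacity. For each profit he specifies a density on $[0,1]$ that is bounded by a parameter $\phi$. The larger $\phi$ is, the closer the model comes to the worst case.

The known analysis of this model rests on *Pareto-optimal* solutions, which cannot be improved in weight or profit without getting worse in the other. Their expected number is $O(n^2\phi)$, and so the Nemhauser–Ullmann algorithm [16], which enumerates them, takes expected time $O(n^3\phi)$ [3]. Both bounds are tight in $n$. This settles the behavior of that algorithm, and it shows that listing the Pareto set cannot take subquadratic time. It leaves open how hard the perturbed problem is.

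We show that the answer is essentially $n\phi$. In particular, a constant amount of noise in the profits suffices for an almost linear expected running time, even though the weights are adversarial.

### 1.1 Related work

Beier and Vöcking [4] proved the first polynomial bound in this model, namely $O(n^5\phi)$. Beier, Röglin, Rösner, and Vöcking [3] improved it to $O(n^3\phi)$, which is the best published bound that we know of. Brunsch and Röglin [8] bounded the higher moments of the number of Pareto-optimal solutions. If weights and profits are both uniformly distributed, a core algorithm achieves expected time $O(n\operatorname{polylog}n)$ [5]. That analysis uses a small integrality gap, which adversarial weights do not provide.

A second approach rounds the profits and calls a pseudopolynomial algorithm [6, 17]. It relies on a form of the isolation lemma [15], and it leads to integer profits of order $p_{\max}=n^2\phi$. Pseudopolynomial algorithms with running times $\tilde O(n^{3/2}p_{\max})$ [10] and $\tilde O(n+p_{\max}^2)$ [7, 11] are known. For polynomially bounded inputs, the exponent 2 has recently been lowered [21]. None of these bounds improves on $n^3\phi$ when it is used in this way.

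Technically, our work is closest to that of Zhou [21], who builds on a decomposition of bounded integer programs by Chen, Mao, and Zhang (see the account in [21, Sect. 1]). From there we take the plan of our recursion: targets are grouped by their linear relaxations, items are restricted to sublattices or receive additional integer coordinates, and progress is measured by a normalized volume. The symmetric bodies $Q$ below, which are projections of Macbeath regions [13], are also used there. So are the order in which anchors are chosen, the robustly generated core, and rounding with a reserve of items.

That work solves worst-case instances with small integers. Our setting requires a profit coordinate that is resolved only approximately, and it requires an answer for every item at once. We also replace the progression theorem used in [21] by a direct Fourier argument, and we avoid long chains of sublattices by a search over scales. We do not use any theorem of [21] as a black box.

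### 1.2 Model and notation

An instance consists of an integer capacity $W$, integer weights $w_1,\dots,w_n\in\{1,\dots,W\}$, and profits $p_1,\dots,p_n\in[0,1]$. A vector $x\in\{0,1\}^n$ is *feasible* if $w(x)=\sum_iw_ix_i\le W$. We write $\mathrm{OPT}$ for the largest profit $p(x)$ of a feasible vector. In the same way, we extend every quantity defined on items linearly to vectors and to sets of items. The restriction of $x$ to a set $A$ is $x_A$.

In a *$\phi$-smooth instance* the weights and the capacity are arbitrary, and the profits are independent with densities at most $\phi$. The *smoothed running time* of an algorithm is its largest expected running time on such instances.

As is customary for the Nemhauser–Ullmann algorithm, we charge unit cost for arithmetic operations and comparisons. We round only numbers of polynomial magnitude, which can be done by binary search. The term $\log\log W$ is understood to be at least 1. We write $s^+=\max\{s,0\}$, and $\langle s\rangle$ is the distance from $s\in\mathbb R$ to the nearest integer.

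### 1.3 Our results

**Theorem 1** *For every $\varepsilon>0$ there is a deterministic algorithm that solves every knapsack instance exactly and has smoothed running time $O((n\phi)^{1+\varepsilon}\log\log W)$. The algorithm does not need to know $\phi$ or the densities.*

The factor $\log\log W$ is at most logarithmic in the length of the input. The hidden constant grows very quickly with $1/\varepsilon$, and we do not claim that the algorithm is practical.

The randomness enters only through a short argument. The main work goes into the following worst-case statement, which identifies the items that are already decided at a given precision.

**Theorem 2** *Let $\varepsilon>0$ be fixed. Given an instance with $m$ items and $\delta\in(0,1]$, one can mark pairs $(i,\beta)\in\{1,\dots,m\}\times\{0,1\}$ in deterministic time $O((m/\delta)^{1+\varepsilon}\log\log W)$ such that the following holds.*

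*(a) For every optimal solution $x$ and every item $i$, the pair $(i,x_i)$ is marked.*

*(b) If $(i,\beta)$ is marked, then some feasible $x$ satisfies $x_i=\beta$ and $p(x)\ge\mathrm{OPT}-\delta$.*

At precision $\delta$, only $O(n\phi\delta)$ items are undecided in expectation. Each of them costs about $1/\delta$ steps, and so every level of precision costs about $n\phi$.

This product cannot be avoided under the strong exponential time hypothesis (SETH). The lower bound concerns word RAM algorithms, which read the profits digit by digit.

**Theorem 3** *Assume SETH for randomized algorithms, and let $\gamma,\varepsilon>0$. No word RAM algorithm solves all $\phi$-smooth instances with $\phi=\lceil n^\gamma\rceil$ in expected time $O((n\phi)^{1-\varepsilon})$. This holds even if $W$ is polynomial in $n$ and every profit is uniform on an interval of length $1/\phi$.*

Sections 2 and 3 contain the proofs of the upper and the lower bound.

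## 2 Upper bound on the smoothed running time

We first derive Theorem 1 from Theorem 2.

*Proof of Theorem 1* In round $j=1,2,\dots$ we apply Theorem 2, with $\varepsilon/7$ and $\delta=2^{-j}$, to the items that are not yet fixed. Every item with only one mark is fixed to the marked value. We then update the capacity and fix to 0 all items that no longer fit. By (a), all optimal solutions are preserved. We stop when all items are fixed. In parallel we run the Nemhauser–Ullmann algorithm, and we return the first answer.

Call item $i$ *$\delta$-ambiguous* if both values of $x_i$ occur in feasible solutions of the original instance with profit at least $\mathrm{OPT}-\delta$. Fix all profits except $p_i$. The best profit with $x_i=0$ is then a constant, and the best profit with $x_i=1$ is $p_i$ plus a constant. Hence $i$ is $\delta$-ambiguous with probability at most $2\phi\delta$.

By (b), every item that survives round $j$ is $2^{-j}$-ambiguous. The number $m_j$ of items entering round $j$ therefore satisfies $\mathbf E[m_j]\le4n\phi2^{-j}$. Since also $m_j\le n$, the expected time of this round is
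$$O\big(n\phi\,(n2^j)^{\varepsilon/7}\log\log W\big).$$
The sum over the first $\lceil5\log_2(n\phi)\rceil+1$ rounds is within the claimed bound.

Further rounds are needed with probability at most $(n\phi)^{-4}$. The number of Pareto-optimal solutions of a $\phi$-smooth binary bicriteria instance has second moment $O(n^4\phi^4)$ [8, Theorem 4]. The running time of the Nemhauser–Ullmann algorithm is linear in a sum of $n$ such numbers, so its second moment is $O(n^6\phi^4)$. By the Cauchy–Schwarz inequality, this event contributes only $O(n)$ to the expectation. □

We turn to Theorem 2. Assume $\varepsilon\le1$, let $N_0$ be sufficiently large in terms of $\varepsilon$, and set
$$N=\max\{m/\delta,N_0\},\quad L=\lceil\ln N\rceil,\quad K=\lceil N^{\varepsilon/30}\rceil,\quad \nu=L^7,\quad\sigma=K^8 .$$
From now on, $O(\cdot)$ and $o(\cdot)$ refer to $N\to\infty$ and depend only on $\varepsilon$. Every fixed power of $L$ is $o(K)$.

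We multiply all profits by $V=K^9/\delta$ and round them down to multiples of $1/m$. The rounding changes the profit of any solution by less than 1. In the rest of this section, $p$ and $\mathrm{OPT}$ refer to these new profits. Let $p_G$ be the profit of the greedy solution, so that $p_G\le\mathrm{OPT}\le p_G+V$.

**Lemma 1** *In time $mK^{26}L^{O(1)}\delta^{-1}\log\log W$ one can construct a directed acyclic graph with real edge lengths, one sink, and a source for every integer $t\in[p_G-2,p_G+V]$. Edges carry labels $(i,\beta)$, and every path from a source to the sink carries a label for every item. Call such a path short if its length is at most $W+1/4$.*

*(a) If a short path from $t$ carries $(i,\beta)$, then some feasible $x$ has $x_i=\beta$ and $p(x)\ge t-K^9/4$.*

*(b) For every feasible $x$ with $p(x)\ge\mathrm{OPT}-1$ and every $i$, some short path from $\lfloor p(x)\rfloor$ carries $(i,x_i)$.*

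*Proof of Theorem 2* Let $t^*$ be the largest source that has a short path. Lemma 1 gives $\mathrm{OPT}-1\le t^*\le\mathrm{OPT}+K^9/4$. We mark all labels that lie on short paths from sources $t\ge t^*-K^9/4-2$. One forward and one backward shortest-path computation find the edges of these paths.

A solution that was optimal before rounding now has profit at least $\mathrm{OPT}-1$, so all of its pairs are marked. Conversely, every mark belongs to a feasible solution of profit at least $\mathrm{OPT}-K^9/2-3$. When we undo the rounding and the scaling, this solution is within $(K^9/2+4)/V\le\delta$ of the optimum. □

It remains to prove Lemma 1. The graph is a dynamic program over rounded profits. Such a program is small and accurate as long as only few items deviate from a known vector. We therefore decide only those items for which a linear relaxation guarantees this, and we pass the others to a recursive call. Either the remaining items have additional structure, which makes the recursive call simpler, or their linear relaxation is almost exact, which ends the recursion.

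### 2.1 Construction of the graph

We use three standard facts, all in fixed dimension $d$.

* **(F1)** A linear program over a box with $O(1)$ further constraints can be solved in linear time, and the solution includes an optimal vertex and optimal dual prices. The dual problem, which minimizes a sum of maxima of affine functions, can also be solved in linear time [14, 20].
* **(F2)** Given a compact set spanning $\mathbb R^d$, one can find with $O(1)$ linear optimizations a basis inside the set in which all points of the set have coordinates in $[-2,2]$ [2]. We call it a *spanner*.
* **(F3)** If a symmetric convex body $B$ contains $d$ linearly independent points of a lattice $\Lambda$, then $|B\cap\Lambda|=\Theta(\operatorname{vol}B/\det\Lambda)$. For every symmetric convex body we have $|2B\cap\Lambda|=O(|B\cap\Lambda|)$, and every translate of $B$ contains $O(|B\cap\Lambda|)$ lattice points [19, Chap. 3].

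**Nodes.** The graph is assembled from a tree of *nodes*. A node has a pool $I$ of items. Item $i$ has a vector $a_i=(p_i,h_i)\in\frac1m\mathbb Z\times\mathbb Z^r$, and the $h_i$ generate $\mathbb Z^r$. We put $d=r+1$. The profit is coordinate 0, its unit vector is $e$, and $\lfloor\cdot\rfloor$ acts on this coordinate.

A node also has finitely many *entries* $t\in\mathbb Z^d$, which are vertices of the graph. Entry $t$ asks for a light $x\in\{0,1\}^I$ with $a(x)\approx t$. At the root we have $r=0$, the pool contains all items, and the entries are the sources.

We will see that the tree has constant depth. Hence $d=O(1)$ and all coordinates are at most $N^{O(1)}$. In particular, a lattice basis can be updated or queried in time $L^{O(1)}$.

When a node is created, we add $6\sigma$ fresh *dummy items* of weight 0 to its pool. Half of them have vector $e$, and the others have vector $-e$. Let
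$$P=\operatorname{conv}\{\pm\lfloor a_i\rfloor: i\in I\}.$$
Let $b_1,\dots,b_d$ be a spanner of the vectors $\lfloor a_i\rfloor$, and let $\|\cdot\|_P$ be the maximum norm in this basis. Note that $e\in P$ and $a_i\in2P$.

The set $I^+$ consists of $I$ and of $2d$ *auxiliary items* with weight 0 and vectors $\pm b_j$. They only serve to enlarge the domain of the convex function
$$f(\zeta)=\min\{w(x):x\in[0,1]^{I^+},\ a(x)=\zeta\}.$$

**Pilots and scales.** Round every entry to a nearest point, with respect to $\|\cdot\|_P$, of the grid generated by the $b_j/L$. The resulting point $\zeta$ is the *pilot* of the entry. We discard it unless $f$ is finite at $\zeta\pm\sigma e$ and at all points $\zeta+u$ with $\|u\|_P\le1/2$.

For a pilot $\zeta$, compute an optimal vertex $x^0$ and optimal prices $\pi\in\mathbb R^d$. Let $z$ be $x^0$ rounded down in every coordinate. Since $x^0$ has at most $d$ fractional coordinates, $\zeta-a(z)\in O(1)P$.

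We describe a vector $x$ by its *flips* $y=|x-z|$. Put $\bar a_i=(1-2z_i)a_i$ and $c_i=|w_i-\pi\cdot a_i|$. By complementary slackness,
$$a(x)=a(z)+\bar a(y),\qquad w(x)=w(z)+\pi\cdot\bar a(y)+c(y).\tag{1}$$
Thus $\tilde f(u)=f(\zeta+u)-f(\zeta)-\pi\cdot u$ is the least cost $c(y)$ of reaching $\zeta+u$. It is convex and nonnegative, and $\tilde f(0)=0$.

For a *scale* $g>0$, define the symmetric convex body
$$Q=Q(\zeta,g)=\{u:\tilde f(u)+\tilde f(-u)\le2g\}.$$
It does not depend on the choice of $\pi$, and we can optimize over it by (F1). Let $\|\cdot\|$ be the maximum norm in a spanner of $Q$. The *charge* of item $i$ is
$$\rho_i=\|a_i\|+c_i/g .$$

The *top scale* is the least power of two that is larger than $2w(I)$. A power of two $g$ between 1 and the top scale is *admissible* if $f(\zeta\pm\sigma e)\le f(\zeta)+g$ for both signs. The top scale is admissible, and every admissible scale satisfies
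$$\sigma e\in Q\quad\text{and}\quad|\pi_0|\le g/\sigma.\tag{2}$$

**Splits.** At an admissible scale, we search for a *split* $(J,\xi,k)$. It consists of a set $J\subseteq I$, a vector $\xi\in\mathbb R^d$, and integers $k_i$ for $i\in J$. We perform the following tests in order.

*Test 1.* If $\|b_j\|>K^{-5}$ for some $j$, return $(I,0,0)$.

*Test 2.* Let $J_1=\{i\in I:\rho_i\le K^{-4}\}$. Given $J_s$, let $\Gamma_s$ be the lattice generated by the $h_i$ with $i\in J_s$. Obtain $J_{s+1}$ by deleting $O(L)$ items that generate $\Gamma_s$.

A strictly monotone chain of lattices generated by some of the $h_i$ has length $O(L)$. So such items are found in one scan, and there is an $s=O(K^3L)$ with $\Gamma_s=\Gamma_{s+K^3}$. For the first such $s$, we call $J=J_s$ the *core* and put $\Gamma=\Gamma_s$. The core contains $K^3$ disjoint generating sets of $\Gamma$, and $|J_1\setminus J|=O(K^3L^2)$.

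If the index of $\Gamma$ in $\mathbb Z^r$ exceeds $K$ or is infinite, return $(J,0,0)$.

*Test 3.* Enumerate all $\eta\in[-\frac12,\frac12)^d$ with $\eta\cdot b_j\in\frac1L\mathbb Z$ for all $j$. Modulo $\mathbb Z^d$, they form a group of order $O(L^d\operatorname{vol}P)$. For each $\eta$, let $k_i$ be an integer nearest to $\eta\cdot\lfloor a_i\rfloor$, and use (F1) to look for a vector $\xi$ with
$$|\xi_0|\le K^{-6}\quad\text{and}\quad\sum_{i\in J}\big(|\xi\cdot a_i-k_i|-\nu\rho_i\big)^+\le\nu.\tag{3}$$
If one is found, let $J^\xi=\{i\in J:|\xi\cdot a_i-k_i|\le K^{-2}\}$. If the vectors $(h_i,k_i)$ with $i\in J^\xi$ have rank $r+1$, return $(J,\xi,k)$.

If no test returns a split, the scale is *regular*. For a split we write $\theta_i=\xi\cdot a_i-k_i$, and we define its *inner pool*
$$I'=\{i\in J:\rho_i\le K^{-6},\ |\theta_i|\le\nu K^{-6}\}.$$

Every pilot now receives a *working scale* $g$. If the top scale has a split, the pilot takes this scale and this split. Otherwise, binary search finds a regular scale $g$ such that $g/2$ is not admissible or has a split. In the latter case the pilot keeps that split. The search needs $O(\log\log(mW))$ steps and does not require any monotonicity.

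From now on, $Q$, $\|\cdot\|$, and $\rho$ refer to the working scale. By convexity, they differ from their counterparts at scale $g/2$ only by constant factors. Moreover, $P\subseteq O(1)Q$. At a regular scale this follows from Test 1. At the top scale it holds because the pilot was not discarded and $0\le f\le w(I)$ wherever $f$ is finite.

**Anchors.** The *region* of a pilot is
$$S=\{u:\|u\|\le1,\ \|u\|_P\le K^6\}.$$
We scan the pilots in order of nonincreasing working scale. A pilot $\zeta$ that is still unassigned becomes an *anchor*. All unassigned pilots in $\zeta+S/L$ are assigned to it, together with their entries.

**Gadgets.** For an anchor and a set $A\subseteq I$, the *gadget of $A$* decides the items of $\bar A=I^+\setminus A$. It has $|\bar A|+1$ layers, and every layer has one vertex for each $u\in\mathbb Z^d\cap(a(z_A)+LS)$. It contains the following edges whenever their heads exist.

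* Every entry $t$ assigned to the anchor has an edge of length 0 to $t-\lfloor a(z_{\bar A})\rfloor$ in the first layer.
* In the layer of item $i$, the vertex $u$ has an edge with value $\beta=z_i$ to the vertex $u$ of the next layer. It also has an edge with value $\beta=1-z_i$ to the vertex $u-\lfloor\bar a_i\rfloor$. Such an edge has length $\beta w_i$ and label $(i,\beta)$. For auxiliary items we keep only the edge with $\beta=0$.

Every anchor gets one or both of the following gadgets.

If its working scale is regular, it gets the gadget of its core $J$. Consider a vertex $t'$ of the last layer with
$$t'\in\mathbb Z\times\Gamma\quad\text{and}\quad\|t'-a(z_J)\|\le L^{-1/2}.\tag{4}$$
It has an *exit edge* to the sink, whose length is
$$\lambda(t')=w(z_J)+\pi\cdot(t'-a(z_J))+g/8 .$$
This edge carries both labels of every item in $J$. These labels are stored once per gadget.

If the anchor has a split, it gets the gadget of $I'$ and a child node. The child has pool $I'$ and vectors $(a_i,k_i)$. A vertex $t'$ of the last layer has edges of length 0 to the entries $(t',\kappa)$ of the child, for all integers $\kappa$ with
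$$|\kappa-k(z_{I'})-\xi\cdot(t'-a(z_{I'}))|\le L\nu.\tag{5}$$
Finally, we express the integer coordinates of the child in a basis of the lattice generated by the $(h_i,k_i)$ with $i\in I'$. Entries whose integer coordinates lie outside this lattice are deleted.

### 2.2 The size of the graph

We need two properties of the bodies $Q$. The first says that they vary slowly. The second says that a cheap solution has bounded total charge.

**Lemma 2** *(a) If $v\in Q(\zeta,g)/4$, then $Q(\zeta,g)/4\subseteq Q(\zeta+v,g)\subseteq2Q(\zeta,g)$.*

*(b) Consider a pilot at its working scale. If $x\in[0,1]^{I^+}$ satisfies $a(x)-\zeta\in Q$ and its flips satisfy $c(y)\le2g$, then $\rho(y)=O(1)$.*

*Proof* (a) Write $Q=Q(\zeta,g)$. For $s\le1$ we have $0\le\tilde f\le2sg$ on $sQ$. If $u\in Q/4$, then $\tilde f(v\pm u)\le g$, which gives the first inclusion.

If $u\in Q(\zeta+v,g)$, then $\tilde f(v+u)+\tilde f(v-u)\le2g+2\tilde f(v)\le3g$. The point $\pm u/2$ is the midpoint of $v\pm u$ and $-v$. Hence $\tilde f(u/2)+\tilde f(-u/2)\le3g/2+\tilde f(-v)\le2g$.

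(b) Let $x'$ be the average of $x$ and an optimal solution for $2\zeta-a(x)$. Then $a(x')=\zeta$, and its flips satisfy $y'\ge y/2$ and $c(y')\le2g$.

Let $T$ be any set of items, and exchange the coordinates in $T$ between $x'$ and $x^0$. This gives two vectors with total cost $c(y')$ and with targets $\zeta\pm\sum_{i\in T}(x'_i-x^0_i)a_i$. So this sum lies in $Q$, and therefore
$$\sum_{i\in T}y'_i\bar a_i\in Q+O(1)P\subseteq O(1)Q.$$
Partition the items into $2d$ sets $T$ according to the coordinate and the sign with which $\|\bar a_i\|$ is attained. It follows that $\sum_iy'_i\|a_i\|=O(1)$. □

**Lemma 3** *The tree has depth at most $120/\varepsilon$, and the graph can be constructed within the time stated in Lemma 1.*

*Proof* Define the potential of a node by $\Psi=K^d|P\cap\mathbb Z^d|$. It is at least 1, and at the root it is at most $N^2$. We show that the potential of a child is $O(\Psi/K)$, and hence at most $\Psi/\sqrt K$. The depth bound then follows by induction, with all constants chosen for dimensions up to $120/\varepsilon+2$.

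Let $P'$ be the polytope of the child before the change of basis. After Test 1 or Test 2, we can regard $P'$ as a subset of $P$. If its dimension is smaller than $d$, the factor $K^d$ gives the claim. Otherwise we apply (F3) as follows.

* After Test 1, some coordinate of the spanner of $Q$ exceeds $K^{-5}$ somewhere on $P$, but it is $O(K^{-6})$ on $P'$. Hence $\operatorname{vol}P'=O(\operatorname{vol}P/K)$.
* After Test 2, the lattice of the child has determinant larger than $K$.

After Test 3, consider the convex hull of $\pm(e,0)$ and of the points $\pm(\lfloor a_i\rfloor,k_i)$ with $i\in J^\xi$. It contains $P'$ and has dimension $d+1$. It lies in the set $\{(u,\kappa):u\in P,\ |\kappa-\xi\cdot u|\le2K^{-2}\}$, so by (F3) it contains $O(\operatorname{vol}P/K^2)$ lattice points. The dimension grows by at most one, and the claim follows again.

To bound the size, we equip every node with a symmetric convex body $B$ that contains $K^6P$ and all differences of its entries. At the root we take $B=[-2K^6V,2K^6V]$.

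**Claim** *The regions of the anchors of a node have total volume $O(L^{2d}\operatorname{vol}B)$.*

*Proof* All sets $\zeta+S/L^2$ lie in one translate of $O(1)B$. So it suffices to show that these sets are disjoint for different anchors.

Suppose that $\zeta''$ belongs to the sets of $\zeta$ and of a later anchor $\zeta'$, which has scale $g'\le g$ and region $S'$. By Lemma 2(a),
$$Q(\zeta',g')\subseteq4Q(\zeta'',g')\subseteq4Q(\zeta'',g)\subseteq8Q(\zeta,g).$$
Hence $S'\subseteq O(1)S$ and $\zeta'-\zeta\in O(L^{-2})S\subseteq S/L$. But then $\zeta'$ would have been assigned to $\zeta$. □

For the child of an anchor, we intersect the body
$$\{(u,\kappa):u\in2LS,\ |\kappa-\xi\cdot u|\le2L\nu\}$$
with the span of the child. This body contains the differences of the entries by (5). It contains $K^6P'$ by the definition of $I'$, by (2), and because $|\xi_0|\le K^{-6}$. It has $O(L^{d+1}\nu\operatorname{vol}S)$ lattice points, and by (F3) the same bound holds for its volume in the coordinates of the child.

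By the claim, the total volume of the bodies therefore grows by a factor of $L^{O(1)}$ per level. Over the whole tree it is $L^{O(1)}K^6V=L^{O(1)}K^{15}/\delta$.

Every pool has $O(mK^8)$ items. A node has $O(L^d\operatorname{vol}B/\operatorname{vol}P)$ pilots, and testing one scale of a pilot takes time $mK^8L^{O(1)}(K^3+\operatorname{vol}P)$. The pilots assigned to an anchor are found by a search through adjacent grid points of $\zeta+O(1)S/L$. This search and the gadgets of the anchor take time $mK^8L^{O(1)}\operatorname{vol}S$.

Altogether a node costs $mK^{11}L^{O(1)}\operatorname{vol}B\cdot\log\log W$, and summing over the tree proves the lemma. □

### 2.3 Proof of Lemma 1

The exit edges are justified by the following lemma, whose proof is deferred to Sect. 2.4.

**Lemma 4** *Consider a pilot whose working scale is regular, and let $t'$ satisfy (4). Then there is an $x\in\{0,1\}^J$ with $p(x)\ge t'_0-K^7$ and $w(x)\le\lambda(t')$. This remains true if the value of any one coordinate of $x$ is prescribed.*

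*Proof of Lemma 1(a)* Every original item is either decided by an edge of the path or contained in the core at its exit edge. We complete the decisions of the path by Lemma 4, prescribing $x_i=\beta$ if $i$ is in that core. The result has integer weight at most $W+1/4$, so it is feasible.

The gadgets round profits down. Hence the profit of the result is at least $t-K^7$ if dummy items are counted. Removing them does not change the weight, and it loses at most $3\sigma$ per level. The total loss is $O(K^8)\le K^9/4$. □

*Proof of Lemma 1(b)* It suffices to apply the following claim at the root.

**Claim** *Let $t$ be an entry of a node at depth $j$. Let $x\in\{0,1\}^{I^+}$ vanish on the auxiliary items and on the fresh dummy items, and suppose that $a(x)=t+se$ with $|s|\le(j+1)LK^6$. Then for every item $i$ there is a path from $t$ to the sink that has length at most $w(x)+1/4$ and that carries $(i,x_i)$ if $i\in I$.*

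We use induction from the leaves upwards. The pilot of $t$ is not discarded, because all required points can be reached from $x$ by adding fractions of auxiliary and dummy items.

Let $\zeta$ be the anchor of $t$. Then $t-\zeta\in O(1/L)S$, and by (2) we have $a(x)-\zeta\in o(1)Q$. Let $F$ be the set of flips of $x$. We will choose a set $T\subseteq F$ with $|T|=O(K)$ and show that either an exit edge can be used, or
$$\text{the anchor has a split,}\qquad\rho(F\setminus T)=O(1),\qquad\sum_{l\in T}\|a_l\|=o(1).\tag{6}$$

Suppose first that the working scale is not regular. Then it is the top scale and has a split. We have $|\pi\cdot u|\le w(I)$ on $Q$, and so (1) gives $c(F)\le2w(I)\le g$. By Lemma 2(b), (6) holds with $T=\emptyset$.

Now let the working scale be regular. We put into $T$ all auxiliary items of $F$, and also $i$ if $i\in F$. The group $\mathbb Z^r/\Gamma$ has order at most $K$, so any $K$ of its elements contain a nonempty subfamily with sum zero. Hence we can add fewer than $K$ further flips to $T$ such that
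$$\bar a(F\setminus T)\in\mathbb R\times\Gamma .$$
By Test 1, every item has $\|a_l\|=O(K^{-5})$, which gives the last condition in (6). We distinguish two cases.

*Case 1: $c(F\setminus T)\ge g/4$ or $g=1$.* We traverse the gadget of $J$ and flip exactly the items of $T\setminus J$. Every vertex on the way lies in $a(z_J)+O(1/L)S$, so this path exists. By the choice of $T$, its last vertex $t'$ satisfies (4). Together with the exit edge, the path carries $(i,x_i)$ if $i\in I$. By (1), its length is
$$w(z)+\pi\cdot(t-a(z))+c(T\setminus J)+g/8+O(K)|\pi_0|,$$
where the last term accounts for the rounding. On the other hand,
$$w(x)=w(z)+\pi\cdot(t-a(z))+\pi_0s+c(F).$$
By (2), the length is therefore at most $w(x)-c(F\setminus T)+g/4\le w(x)+1/4$.

*Case 2: $c(F\setminus T)<g/4$ and $g\ge2$.* Let $x^-$ be the vector with flips $F\setminus T$, and write $a(x^-)=\zeta+u$. Then $u\in o(1)Q$, and Lemma 2(b) gives $\rho(F\setminus T)=O(1)$.

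The vector $x^-$ leaves at least $2\sigma$ dummy items of each sign unused. Hence
$$f(\zeta+u\pm2\sigma e)\le w(x^-)\le f(\zeta)+\pi\cdot u+g/4 .$$
We also have $f(\zeta-u)\le f(\zeta)-\pi\cdot u+o(g)$. Averaging the two bounds gives $f(\zeta\pm\sigma e)\le f(\zeta)+g/2$. So $g/2$ is admissible, the anchor has a split, and (6) holds.

It remains to conclude from (6). A flip outside $I'$ is of one of the following kinds:

* it lies in $T$, is auxiliary, or was deleted in Test 2;
* it has charge $\Omega(K^{-6})$;
* it belongs to the set $J$ of the split and has $|\theta_l|>\nu K^{-6}$.

By (3) and (6), the numbers $|\theta_l|$ sum to $O(\nu)$ over $(F\setminus T)\cap J$. Thus $|F\setminus I'|=O(K^6)$, and every partial sum of the vectors $\lfloor\bar a_l\rfloor$ with $l\in F\setminus I'$ lies in $O(1)S$.

We can therefore traverse the gadget of $I'$ with the values of $x$. We arrive at a vertex $t'$ with $a(x_{I'})=t'+s'e$ and $|s'|\le|s|+O(K^6)$. For $\kappa=k(x_{I'})$, the left-hand side of (5) is at most
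$$\sum_{l\in F\cap I'}|\theta_l|+|\xi_0s'|\le O(\nu)+|T|\nu K^{-6}+O(L)=O(\nu).$$
Hence $(t',\kappa)$ is an entry of the child, and the induction hypothesis applies to $x_{I'}$. □

### 2.4 Proof of Lemma 4

We first select a reserve of items with small total charge whose flips can correct every small rounding error. We then reach the target fractionally with the other items of the core.

Let $G=\frac1m\mathbb Z\times\Gamma$. The characters of $G$ are given by vectors $\xi\in\mathbb R^d$ modulo the dual lattice, and we may assume $|\xi_0|\le m/2$. We call a character *trivial* if $\langle\xi\cdot u\rangle\le1/L$ for all $u\in G\cap2LP$.

**Claim 1** *Let $D\subseteq J$ satisfy $\rho(D)=o(1)$. For every $u\in Q$ there is a $y\in[0,1]^{J\setminus D}$ with $c(y)\le2g$, $\rho(y)=O(1)$, and $u-\bar a(y)\in Q/2$.*

*Proof* Take the flips $y$ of an optimal solution for $\zeta+u$. They satisfy $c(y)\le2g$ and $\bar a(y)=u+\zeta-a(z)$, and Lemma 2(b) gives $\rho(y)=O(1)$.

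The coordinates of $y$ outside $J$ sum to $O(K^4)$. Since $P\subseteq O(K^{-5})Q$, deleting them changes $\bar a(y)$ by a vector in $o(1)Q$. The same is true for the coordinates in $D$, and $\zeta-a(z)$ also lies in $o(1)Q$. □

**Claim 2** *Every nontrivial character $\xi$ with $|\xi_0|\le K^{-6}$ satisfies*
$$\sum_{i\in J}\Big(\langle\xi\cdot a_i\rangle-\frac\nu2\rho_i\Big)^+>\frac\nu2 .$$

*Proof* Assume that the inequality fails. Adding integers to $\xi_1,\dots,\xi_r$ does not change the character. So we may assume that some vector $\eta$ from Test 3 differs from $\xi$ by $O(1/L)$ on $P$. Then $|\eta\cdot\lfloor a_i\rfloor-\xi\cdot a_i|\le1/10$, which implies $|\xi\cdot a_i-k_i|\le2\langle\xi\cdot a_i\rangle$.

Thus $\xi$ satisfies (3), and for this $\eta$ the test has found some solution $\xi'$ of (3). Every item of $D=J\setminus J^{\xi'}$ contributes at least $K^{-2}/2$ to the sum in (3) for $\xi'$. Hence $|D|\le2\nu K^2<K^3$. It follows that $\rho(D)=o(1)$ and that $J\setminus D$ still contains a generating set of $\Gamma$.

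The test did not return a split, so the vectors $(h_i,k_i)$ with $i\in J\setminus D$ have rank $r$. Consequently $k_i=\xi^*\cdot h_i$ on $J\setminus D$ for some vector $\xi^*$, and $\xi^*$ is integral on $\Gamma$. The vector $\ell=\xi-(0,\xi^*)$ defines the same character as $\xi$, and $\ell\cdot a_i=\xi\cdot a_i-k_i$ on $J\setminus D$.

By Claim 1 and (3),
$$\max_{u\in Q}|\ell\cdot u|\le O(\nu)+\tfrac12\max_{u\in Q}|\ell\cdot u| .$$
Therefore $|\ell\cdot u|=O(\nu LK^{-5})$ on $2LP$. So $\xi$ is trivial, which is a contradiction. □

For a multiset $R$ of vectors from $G$, write $\langle\xi\rangle_R=\sum_{v\in R}\langle\xi\cdot v\rangle$. This function is symmetric and satisfies the triangle inequality. Let $\mathcal B_R(s)$ be the set of characters with $\langle\xi\rangle_R\le s$.

All multisets below have $N^{O(1)}$ elements, each of length $N^{O(1)}$. Hence they have $N^{O(1)}$ subset sums, and $\mathcal B_R(1/2)$ has normalized Haar measure at least $N^{-O(1)}$.

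**Claim 3** *Let $i_0\in J$ be the prescribed item, if there is one. There is a set $D\subseteq J\setminus\{i_0\}$ with $\rho(D)=o(1)$ and the following property. If $R$ consists of the vectors $\bar a_i$ with $i\in D$ and of $mK^7$ copies of $e/m$, then $\langle\xi\rangle_R\ge L^3$ for every nontrivial $\xi$.*

*Proof* We start with $D=\emptyset$. Suppose that some nontrivial $\xi$ has $\langle\xi\rangle_R<L^3$. The copies of $e/m$ contribute $K^7|\xi_0|$ to this sum, so Claim 2 applies.

Among the items with $\langle\xi\cdot a_i\rangle>\nu\rho_i/2$, we can therefore choose a set that avoids $i_0$ and whose values $\langle\xi\cdot a_i\rangle$ sum to a number in $[L^5,L^5+1]$. Its charge is $O(L^5/\nu)=O(L^{-2})$. We add it to $D$ and call the new multiset $R'$.

Now $\langle\xi\rangle_{R'}\ge L^5$. For $s<L^5/2$, the sets $\mathcal B_{R'}(s)$ and $\xi+\mathcal B_{R'}(s)$ are thus disjoint subsets of $\mathcal B_R(s+L^3)$. So the measure of $\mathcal B_{R'}(s)$ is at most half the measure of $\mathcal B_R(s+L^3)$.

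After $q\le L^2/3$ such steps, $\mathcal B_R(1/2)$ has measure at most $2^{-q}$. Hence the process stops after $O(L)$ steps, and then $\rho(D)=O(1/L)$. □

By Lemma 5 in Appendix A, applied with $E=LP$, there is a subset sum $v$ of $R$ such that all points of $v+(G\cap LP)$ are subset sums of $R$. We have $\|v\|\le\rho(D)+K^7\|e\|=o(1)$.

Let $u=t'-a(z_J)-v$. If the prescribed value requires $i_0$ to be flipped, subtract $\bar a_{i_0}$ from $u$ as well. Then $u\in G$ and $\|u\|=o(1)$.

Let $Y$ be the set of all vectors $\bar a(y)$ with $y\in[0,1]^{J\setminus(D\cup\{i_0\})}$ and $c(y)\le2g$. It is compact and convex, and Claim 1 gives $Q\subseteq Y+Q/2$. Comparing support functions yields $Q/2\subseteq Y$. By scaling, $u=\bar a(y)$ for some such $y$ with $c(y)=o(g)$.

We choose $y$ as a vertex of minimum cost subject to $\bar a(y)=u$, and we round down its at most $d$ fractional coordinates. The error lies in $G\cap O(1)P$. Hence $v$ plus this error is a subset sum of $R$.

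Let $x$ have the following flips: the rounded vector $y$, the items of $D$ that occur in this subset sum, and $i_0$ if required. Only the copies of $e/m$ are missing, so $a(x)=t'-se$ with $0\le s\le K^7$. The flips have total cost $o(g)$. By (1) and (2),
$$w(x)\le w(z_J)+\pi\cdot(t'-a(z_J))+K^7|\pi_0|+o(g)\le\lambda(t').$$
This proves Lemma 4, and with it Lemma 1 and Theorems 1 and 2. □

## 3 Lower bound on the smoothed running time

Among $M$ perturbed copies of an item, the best one has noise of order only $1/(M\phi)$. The adversary can use this to trade items for precision.

*Proof of Theorem 3* Abboud, Bringmann, Hermelin, and Shabtay [1] prove the following under SETH. For every $\varepsilon'>0$ there is an $\alpha>0$ such that Subset Sum with $q$ numbers and target $T$ cannot be solved in time $O(T^{1-\varepsilon'}2^{\alpha q})$. Under our hypothesis, their reduction also excludes randomized algorithms.

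Given such an instance, split the numbers into $k$ groups of almost equal size, where $k\ge2$ is a constant. Put $U=kT+1$ and $A=(k+1)^{k+1}$. For every subset sum $z\le T$ of group $j$, create an item type of weight $z+U((k+1)^{j-1}+A)$. There are $s\le k2^{\lceil q/k\rceil}$ types. Let
$$W=T+U\Big(\sum_{j=1}^k(k+1)^{j-1}+kA\Big)=O(T).$$
Every weight lies in $[UA,UA+UA/k)$, and $W$ lies in $[kUA,(k+1)UA)$. So a multiset of types with total weight $W$ has exactly $k$ elements. Comparing residues modulo $U$ and digits in base $k+1$ shows that it has one element from each group and that the numbers $z$ sum to $T$. Hence the weight $W$ can be attained if and only if the Subset Sum instance is solvable.

We create $M$ items of every type, so that $n=Ms$ and $\phi=\lceil n^\gamma\rceil$. Here $M$ is the least power of two with $\phi\ge k+1$ and $M\phi\ge2kW\ln(10k)$. Then $W\le n\phi=O(sT+s^{1+\gamma})$. An item of weight $w$ receives a profit that is uniform on $[w/W-1/\phi,\,w/W]\subseteq[0,1]$.

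Every solution of weight less than $W$ has profit at most $1-1/W$. Now suppose that the Subset Sum instance is solvable, and fix $k$ types of total weight $W$. For each of them, the probability that no item has profit at least $w/W-1/(2kW)$ is at most $\exp(-M\phi/(2kW))\le1/(10k)$. So with probability at least $9/10$ the optimum is at least $1-1/(2W)$, and then every optimal solution has weight $W$.

Suppose that an algorithm as in the theorem exists. We run it, generating the digits of the profits on demand, and we abort after ten times its time bound. We accept if it returns a solution of weight $W$. This decides Subset Sum with error probability at most $1/5$.

Up to logarithmic factors, the running time is $O(n+(n\phi)^{1-\varepsilon})$. Since $n\le(n\phi)^{1/(1+\gamma)}$, this is $O(T^{1-\varepsilon'}s^{2+\gamma})$ for some $\varepsilon'>0$ that does not depend on $k$. Choosing $k>(2+\gamma)/\alpha$ gives a contradiction. □

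## A Subset sums that cover a convex body

We use the notation $\langle\xi\rangle_R$ and $\mathcal B_R$ from Sect. 2.4. The proof below is in the spirit of Buser's inequality for abelian Cayley graphs [12].

We also need an inequality of Gyarmati, Matolcsi, and Ruzsa [9]. If $Z=A_1+\dots+A_k$ is a sum of finite nonempty sets in an abelian group, and $Z_{-i}$ is the sum without $A_i$, then $|Z|^{k-1}\le\prod_i|Z_{-i}|$.

**Lemma 5** *Let $G$ be a lattice in fixed dimension, let $E$ be a symmetric convex body, and let $R$ be a finite multiset in $G$. Call a character $\xi$ trivial if $\langle\xi\cdot u\rangle\le1/L$ for all $u\in G\cap2E$. Suppose that $R$ has at most $\exp(O(L))$ subset sums, that $\mathcal B_R(1/2)$ has measure at least $\exp(-O(L))$, and that $\langle\xi\rangle_R\ge L^3$ for all nontrivial $\xi$. If $L$ is sufficiently large, then there is a $v$ such that all points of $v+(G\cap E)$ are subset sums of $R$.*

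*Proof* Choose a maximal set of nontrivial characters whose pairwise distances in $\langle\cdot\rangle_R$ exceed 1. The balls of radius $1/2$ around them are disjoint, so the set has at most $\exp(O(L))$ elements.

Split $R$ uniformly at random into $R_1$ and $R_2$. By a Chernoff bound and a union bound, there is an outcome in which every chosen character has value at least $L^3/3$ on both parts. Then every nontrivial $\xi$ satisfies $\langle\xi\rangle_{R_j}\ge L^3/4$ for $j=1,2$.

Fix $j$, and let $Z=Z_j$ be the set of subset sums of $R_j$. Define $\partial(u)=|(Z+u)\setminus Z|/|Z|$. Let $\mu$ be the probability measure on the characters that has density $|\widehat{1_Z}|^2/|Z|$. By Parseval's identity,
$$\partial(u)=\int\big(1-\cos(2\pi\,\xi\cdot u)\big)\,d\mu(\xi).\tag{7}$$

For $a\in R_j$ we have $Z=Z_{-a}\cup(Z_{-a}+a)$. Hence $(Z+a)\setminus Z$ is contained in $(Z_{-a}+2a)\setminus(Z_{-a}+a)$, which has $|Z|-|Z_{-a}|$ elements. It follows that $\partial(a)\le\ln(|Z|/|Z_{-a}|)$, and the inequality from [9] gives
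$$\sum_{a\in R_j}\partial(a)\le\ln|Z|=O(L).$$

For $\theta\in[0,1]$ we have $\sum_{k\ge1}(1-\cos2\pi k\theta)/k^2=\pi^2\theta(1-\theta)\ge\langle\theta\rangle$. Furthermore, $\partial(ka)\le\min\{1,k\partial(a)\}$, and $\partial(a)$ is either zero or at least $1/|Z|$. With (7) we obtain
$$\int\langle\xi\cdot a\rangle\,d\mu\le\sum_{k\ge1}\frac{\min\{1,k\partial(a)\}}{k^2}\le(3+\ln|Z|)\,\partial(a).$$
Summing over $a$ gives $\int\langle\xi\rangle_{R_j}\,d\mu=O(L^2)$. By Markov's inequality, the nontrivial characters have $\mu$-measure $O(1/L)$. So (7) yields $\partial(u)=O(1/L)$ for all $u\in G\cap2E$.

By averaging over $Z_j$, there is a $v_j\in Z_j$ such that $v_j+u\in Z_j$ for all but an $O(1/L)$ fraction of the points $u\in G\cap2E$. Let $t\in G\cap E$. Since $|G\cap2E|=O(|G\cap E|)$, some $u\in G\cap E$ satisfies both $v_1+u\in Z_1$ and $v_2+t-u\in Z_2$. Thus $v_1+v_2+t$ is a subset sum of $R$. □

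## References

1. Abboud, A., Bringmann, K., Hermelin, D., Shabtay, D.: SETH-based lower bounds for Subset Sum and Bicriteria Path. ACM Trans. Algorithms **18**(1) (2022)
2. Awerbuch, B., Kleinberg, R.: Online linear optimization and adaptive routing. J. Comput. Syst. Sci. **74**(1), 97–114 (2008)
3. Beier, R., Röglin, H., Rösner, C., Vöcking, B.: The smoothed number of Pareto-optimal solutions in bicriteria integer optimization. Math. Program., Ser. A (2022)
4. Beier, R., Vöcking, B.: Random knapsack in expected polynomial time. J. Comput. Syst. Sci. **69**(3), 306–329 (2004)
5. Beier, R., Vöcking, B.: Probabilistic analysis of knapsack core algorithms. In: Proceedings of SODA (2004)
6. Beier, R., Vöcking, B.: Typical properties of winners and losers in discrete optimization. SIAM J. Comput. **35**(4), 855–881 (2006)
7. Bringmann, K.: Knapsack with small items in near-quadratic time. arXiv:2308.03075 (2023)
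8. Brunsch, T., Röglin, H.: Improved smoothed analysis of multiobjective optimization. J. ACM **62**(1), 4:1–4:58 (2015). Theorem numbering as in arXiv:1111.1546
9. Gyarmati, K., Matolcsi, M., Ruzsa, I.Z.: A superadditivity and submultiplicativity property for cardinalities of sumsets. Combinatorica **30**(2), 163–174 (2010)
10. He, Q., Xu, Z.: Simple and faster algorithms for knapsack. arXiv:2308.11307 (2023)
11. Jin, C.: 0-1 knapsack in nearly quadratic time. arXiv:2308.04093 (2023)
12. Klartag, B., Kozma, G., Ralli, P., Tetali, P.: Discrete curvature and abelian groups. Can. J. Math. **68**(3), 655–674 (2016)
13. Macbeath, A.M.: A theorem on non-homogeneous lattices. Ann. Math. **56**, 269–293 (1952)
14. Megiddo, N.: Linear programming in linear time when the dimension is fixed. J. ACM **31**(1), 114–127 (1984)
15. Mulmuley, K., Vazirani, U.V., Vazirani, V.V.: Matching is as easy as matrix inversion. Combinatorica **7**(1), 105–113 (1987)
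16. Nemhauser, G.L., Ullmann, Z.: Discrete dynamic programming and capital allocation. Manag. Sci. **15**(9), 494–505 (1969)
17. Röglin, H., Teng, S.-H.: Smoothed analysis of multiobjective optimization. In: Proceedings of FOCS, pp. 681–690 (2009)
18. Spielman, D.A., Teng, S.-H.: Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. J. ACM **51**(3), 385–463 (2004)
19. Tao, T., Vu, V.: Additive Combinatorics. Cambridge University Press (2006)
20. Zemel, E.: An $O(n)$ algorithm for the linear multiple choice knapsack problem and related problems. Inf. Process. Lett. **18**(3), 123–128 (1984)
21. Zhou, H.: Bounded knapsack in truly subquadratic time. arXiv:2611.15792 (2026)
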